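# Age of Information with Age-Dependent Server Selection: Achievable Distributions and Worst-Case Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discrete-time, non-preemptive, generate-at-will source that sends one packet at a time over one of $J$ heterogeneous servers, subject to a budget on the average transmission cost. Akar, Cosandal and Ulukus derived the distribution of the age of information (AoI) for a given multi-threshold policy with phase-type service times. We characterize all AoI distributions achievable by causal randomized policies, for general independent service times. We then bound the value of server selection uniformly in $J$, the service time distributions, the costs and the budget.

For the mean AoI, the largest possible reduction relative to the best single server lies between $36.30\%$ and $36.33\%$. Relative to the best pair of servers, all further servers together save at most $15.1\%$. For the $d$-th moment of AoI, $d\ge1$, the worst-case relative loss from keeping only the best $r\ge2$ servers is $\Theta(r^{-2})$, with constants depending only on $d$. For general convex AoI costs, no multiplicative guarantee is possible.

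## I. Introduction

In a status update system, a source sends time-stamped samples to a remote monitor over links with random delays. The age of information (AoI) is the time since the generation of the freshest sample held by the monitor [1]. A generate-at-will source chooses its sampling times, and it may benefit from waiting even when the link is free [2]. With several servers, it can also use a cheap server when the AoI is small and a fast, costly one when the AoI is large.

Akar, Cosandal and Ulukus [3] analyzed this system with multi-regime absorbing Markov chains. Their main result [3, Theorems 2 and 3] is the exact AoI distribution under a given multi-threshold policy, for discrete phase-type (DPH) service times. Searching exhaustively over the thresholds, they found mean AoI reductions of up to $19.9\%$ relative to a single server. Their experiments also suggested that a third server adds little.

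This leaves open what other policies can achieve, how large the gain can be, and how many servers are needed to obtain it. Our contributions are as follows.

- We characterize the achievable AoI distributions and server frequencies over all causal policies, without the DPH assumption (Theorem 1). The distribution derived in [3] is a special case. A linear program of size polynomial in $J$ and the largest threshold covers all the policies searched there.
- For the mean AoI, we show that the optimum is at least $0.849$ times the best value obtained by time-sharing two single-server policies, and at least $0.63675$ times the best single-server value. Both constants are within $0.0003$ of the best possible (Theorem 2).
- For every moment of AoI of order $d\ge1$, we show that the worst-case relative loss from using only $r$ servers is $\Theta(r^{-2})$ (Theorem 3). For a suitable convex piecewise linear cost, all $J$ servers can be indispensable.

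Section II reviews related work, and Section III fixes notation. Section IV gives the system model and Section V the achievable distributions. Section VI states the bounds on the gain, Section VII contains two examples, and Section VIII concludes. The theorems are proved in the appendices.

## II. Related Work

Optimal waiting for one server is treated in [2], [4]. Pan et al. [5] prove that threshold policies are optimal for choosing between a fast unreliable channel and a slow reliable one. Lee and Wang [6] obtain a water-filling structure for waiting and selection among any number of channels. Atasayar et al. [7] minimize the mean AoI over routes with continuous delay distributions. Akar and Telek [8] extend the distributional analysis of [3] to two servers with random arrivals and a buffer. These works evaluate or optimize a given system. We are not aware of earlier worst-case bounds of the kind in Theorems 2 and 3.

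Several of our tools are standard. Theorem 1 uses occupation measures for constrained Markov decision processes [9]. Its formula has the form of the general relation among AoI, delay and peak AoI due to Inoue et al. [10]. Our addition is the description of the achievable set by one stochastic order constraint.

The proof of Theorem 2 uses a bound that preserves the Lagrange multiplier, an idea from approximation algorithms [11]. It also uses the elementary inequality behind the factor $4/3$ in selfish routing [12]. The proof of Theorem 3 uses the exchange argument of optimal transport [13] and Carathéodory-type support reduction.

## III. Preliminaries

We write $x^+=\max(x,0)$ and $\|X\|_d=(\mathbb E|X|^d)^{1/d}$. The relation $X\le_{\rm st}Y$ means that $\Pr(X\le x)\ge\Pr(Y\le x)$ for all $x$. It implies $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for nondecreasing $\phi\ge0$.

The *randomized rounding* of $x=n+\varphi$, with $n$ an integer and $0\le\varphi<1$, equals $n+1$ with probability $\varphi$ and $n$ otherwise. It has mean $x$ and variance $\varphi(1-\varphi)$. For $x\ge1$,
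$$\varphi(1-\varphi)\le(3-2\sqrt2)\,x, \tag{1}$$
because $(3-2\sqrt2)(1+\varphi)-\varphi(1-\varphi)=(\varphi-\sqrt2+1)^2$.

## IV. System Model

We use the model of [3] with general service times. A transmission on server $j\in\{1,\dots,J\}$ costs $c_j\ge0$. Its duration is an independent copy of a positive integer random variable $S_j$ with finite mean $m_j$. At most one packet is in service, and there is no preemption.

The system starts empty with AoI $\Delta_0=1$. When a packet is received, $\Delta_k$ is set to its service time. In every other slot, $\Delta_k$ increases by one. In each slot with no ongoing transmission, including a reception slot, the source either waits or sends a fresh packet on a server of its choice. A *policy* makes these decisions using the whole past and, possibly, randomization.

Let $a_{k,j}$ indicate a start on server $j$ in slot $k$. A policy *achieves* a probability mass function (pmf) $p_\Delta$ and frequencies $\rho_j$ if
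$$\frac1N\sum_{k<N}\Pr(\Delta_k=n)\to p_\Delta(n),\qquad \frac1N\sum_{k<N}\mathbb E a_{k,j}\to\rho_j$$
for all $n$ and $j$. For a nondecreasing unbounded function $f\ge0$, the AoI and transmission costs of any policy are
$$C_A=\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbb Ef(\Delta_k),\qquad C_T=\limsup_{N\to\infty}\frac1N\sum_{k<N}\sum_jc_j\,\mathbb Ea_{k,j}.$$

Fix a budget $b>0$. Let $A^*$ be the infimum of $C_A$ subject to $C_T\le b$. Let $A_r$ be the same infimum when the policy is confined to the best fixed set of at most $r$ servers. Randomized waiting is allowed in all of these, including $A_1$.

## V. Analytical Model

Consider a random pair $(T,K)$, where $T$ is a positive integer with finite mean and $K$ is a server. It represents the AoI at the start of a typical transmission and the server used. Given $(T,K)$, let $S_K$ be a fresh service time of server $K$. We call the pair *admissible* if
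$$S_K\le_{\rm st}T.$$
Define
$$G_j(a)=\sum_{u=0}^{a-1}\mathbb Ef(u+S_j).$$

**Theorem 1.** *A pmf $p_\Delta$ and frequencies $\rho_j$ are achievable if and only if, for some admissible pair,*
$$p_\Delta(n)=\frac{\Pr(S_K\le n)-\Pr(T+S_K\le n)}{\mathbb ET},\qquad \rho_j=\frac{\Pr(K=j)}{\mathbb ET}. \tag{2}$$
*They are then achieved by a randomized policy whose decisions, after the first packet, depend only on the current AoI. This policy has costs*
$$C_A=\frac{\mathbb EG_K(T)}{\mathbb ET},\qquad C_T=\frac{\mathbb Ec_K}{\mathbb ET}. \tag{3}$$
*For every nondecreasing unbounded $f\ge0$, each of $A^*$ and $A_r$ is attained by such a policy whenever it is finite.*

The proof is in Appendix A.

A multi-threshold policy of [3] waits until the AoI reaches $\tau_1$ and uses a prescribed server $\psi(a)$ at AoI $a$. Its successive servers form a Markov chain with the $J\times J$ transition matrix
$$P_{ij}=\Pr\big(\psi(\max(S_i,\tau_1))=j\big).$$
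Let $\boldsymbol\kappa$ be the stationary vector of the recurrent class in which it operates. Its AoI distribution is (2), with $K=\psi(T)$ and
$$\Pr(T=a)=\sum_i\kappa_i\Pr(\max(S_i,\tau_1)=a).$$
This gives the distribution in [3] without a DPH representation.

In the variables $x_j(a)=\Pr(T=a,K=j)/\mathbb ET\ge0$, with $\rho_j=\sum_ax_j(a)$, finding $A^*$ is the linear program
$$\begin{aligned}&\text{minimize }\ \sum_{j,a}G_j(a)x_j(a)\\ &\text{subject to }\ \sum_{j,a}a\,x_j(a)=1,\qquad \sum_jc_j\rho_j\le b,\\ &\qquad\qquad\ \ \sum_j\sum_{a\le n}x_j(a)\le\sum_j\rho_j\Pr(S_j\le n),\quad n\ge1.\end{aligned} \tag{4}$$

To obtain a finite program, fix $\tau_{\max}$. For $a>\tau_{\max}$, impose $x_j(a)=\sum_iy_{ij}\Pr(S_i=a)$, where $y_{ij}\ge0$ and $\sum_jy_{ij}=\rho_i$. The constraints with $n\ge\tau_{\max}$ then hold automatically. The restricted program has $J\tau_{\max}+J^2$ variables. It contains every multi-threshold policy with thresholds at most $\tau_{\max}$, for every subset and ordering of the servers.

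## VI. The Gain from Server Selection

A *time-sharing policy* randomly selects, at time zero, one of two single-server policies from Theorem 1. Its costs are the corresponding convex combinations, and its choice of server does not depend on the AoI. Let $A_{\rm ts}$ be the infimum of $C_A$ over time-sharing policies with $C_T\le b$. Then
$$A^*\le A_2\le A_{\rm ts}\le A_1.$$

**Theorem 2.** *Let $f(n)=n$, and suppose that some server has a finite second moment. For any number of servers, any costs and any budget,*
$$A^*\ \ge\ 0.849\,A_{\rm ts}\ \ge\ 0.63675\,A_1.$$
*In particular, $A_2\le1.178\,A^*$ and $A_1\le1.571\,A^*$.*

*There are two-server systems with bounded service times in which a two-threshold policy meets the budget and has $C_A<0.8493\,A_{\rm ts}$ and $C_A<0.63697\,A_1$.*

The inequalities are proved in Appendix B, and the two-server systems are given in Section VII. The next theorem determines how fast the gain from further servers decays.

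**Theorem 3.** *Let $f(n)=n^d$ with real $d\ge1$. There are positive finite constants $L_d$ and $U_d$, depending only on $d$, such that the following hold for every integer $r\ge2$.*

1. *Every system with $A^*<\infty$ satisfies $A_r\le(1+U_d/r^2)A^*$.*
2. *Some system with $2r$ servers and bounded service times satisfies $A_r\ge(1+L_d/r^2)A^*$. In that system, a multi-threshold policy attains $A^*$.*

The proof is in Appendix C. Bounded service times are DPH, so the examples in both theorems lie within the model of [3].

## VII. Examples

### A. A Nearly Extremal System for the Mean AoI

For $f(n)=n$, formula (3) becomes
$$C_A=\frac{\mathbb ET^2+2\,\mathbb E[Tm_K]}{2\,\mathbb ET}-\frac12. \tag{5}$$

Let $N$ be a large integer. Server 1 has $c_1=0$, and $S_1$ equals $N$ with probability $2/3$ and $4N$ otherwise. Server 2 has $c_2=1$ and $S_2=1$. Put
$$\tau=\lceil(4\sqrt3-6)N\rceil,\qquad \ell=\tau+6N,\qquad b=1/\ell.$$

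Consider the policy that waits until the AoI reaches $\tau$, uses server 1 at AoI at most $N$, and uses server 2 otherwise. Its pair takes the values $(\tau,1)$, $(N,1)$ and $(4N,2)$ with probabilities $1/4$, $1/2$ and $1/4$. Hence $C_T=b$, and
$$C_A=\frac{\tau^2/2+2N\tau+13N^2+4N}{\ell}-\frac12=\frac{43-16\sqrt3}{4\sqrt3}\,N+O(1).$$

For server 1 alone, the number $t=2(\sqrt3-1)N$ satisfies $\mathbb E[((S_1-t)^+)^2]=t^2$. Every admissible $T$ therefore has $\mathbb E(T-t)^2\ge t^2$, that is, $\mathbb ET^2\ge2t\,\mathbb ET$. By (5), its mean AoI is at least $2\sqrt3N-1/2$. For server 2 alone, the budget forces $\mathbb ET\ge\ell$, so the mean AoI is at least $\ell/2\ge2\sqrt3N$.

Using also $A_{\rm ts}\ge\frac34A_1$ from Appendix B, we obtain
$$\limsup_{N\to\infty}\frac{C_A}{A_1}\le\frac{43-16\sqrt3}{24}<0.63697,\qquad \limsup_{N\to\infty}\frac{C_A}{A_{\rm ts}}\le\frac{43-16\sqrt3}{18}<0.8493.$$
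This proves the last assertion of Theorem 2.

### B. A Convex Cost That Needs Every Server

Let $J\ge2$, $f(n)=(n-J)^+$ and $b=J$. Let $S_j$ be uniform on $\{1,\dots,j\}$, and let $c_j=(J+1)(J+1-j)-m_j>0$.

An admissible pair has $C_A=0$ exactly when $T\le J+1-K$ almost surely. In that case,
$$\mathbb Ec_K\ge(J+1)\mathbb ET-\mathbb ES_K\ge J\,\mathbb ET.$$
The budget is then met exactly when $T=J+1-K$ and $T$ has the law of $S_K$. The zero-wait policy that uses server $J+1-a$ at AoI $a$ has both properties, so $A^*=0$.

Any pair with these properties has $\Pr(T=1)>0$, so it uses server $J$. Then $T$ takes every value in $\{1,\dots,J\}$, and so does $K$. Since $A_{J-1}$ is attained, $A_{J-1}>0=A^*$. Thus Theorem 3 does not extend to all convex costs.

## VIII. Conclusions

We characterized the AoI distributions achievable by causal, non-preemptive server selection with general independent service times. For the mean AoI, the largest possible gain over one server is $36.3\%$ to one decimal place, and two servers are always within a factor $1.178$ of optimal. For each moment of order at least one, the worst-case loss with $r$ servers is $\Theta(r^{-2})$. These bounds give a worst-case form of the diminishing returns observed in [3].

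We have not determined the exact worst-case value of $A_2/A^*$ or the best constants in Theorem 3. Correlated service times and random arrivals also remain open.

## Appendix A: Proof of Theorem 1

*Necessity.* Take a sequence of horizons along which the averaged AoI distributions converge to a pmf $p_\Delta$. Pass to a subsequence along which the following expected fractions of slots also converge:

- $x_j(a)$, for starts on server $j$ at AoI $a$;
- $w(n)$, for waiting at AoI $n$, with $w(0)=0$;
- $\rho_j$, for all starts on server $j$.

The averaged AoI distributions are tight, so $\rho_j=\sum_ax_j(a)$.

A decision at AoI $n$ follows either a wait at AoI $n-1$ or a service of length $n$. A slot with AoI $n$ is either a waiting slot or part of a service begun at some AoI $a\le n$. Boundary effects vanish for fixed $n$, so
$$w(n)+\sum_jx_j(n)=w(n-1)+\sum_j\rho_j\Pr(S_j=n),$$
$$p_\Delta(n)=w(n)+\sum_j\sum_{a\le n}x_j(a)\Pr(S_j>n-a).$$
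Summing the first identity and substituting in the second gives
$$0\le w(n)=\sum_j\rho_j\Pr(S_j\le n)-\sum_j\sum_{a\le n}x_j(a),$$
$$p_\Delta(n)=\sum_{j,a}x_j(a)\Pr(S_j\le n<S_j+a).$$
Summing over $n$ yields $\sum_{j,a}a\,x_j(a)=1$. The pair with law proportional to $x_j(a)$ is therefore admissible and satisfies (2).

*Sufficiency.* Given an admissible pair, let
$$R(a)=\Pr(S_K\le a)-\Pr(T<a)\ge\Pr(T=a).$$
When free at AoI $a$, start on server $j$ with probability $\Pr(T=a,K=j)/R(a)$, and wait with the remaining probability. Values with $R(a)=0$ will not occur at decisions after the first packet.

Suppose the previous packet has server and service time $(K^-,S^-)$ distributed as $(K,S_K)$. By induction on $a$, a decision at AoI $a$ occurs with probability $R(a)$. The next start thus has the law of $(T,K)$. This also provides a coupling, used below, in which
$$(K^-,S^-)\overset{\rm law}{=}(K,S_K),\qquad S^-\le T. \tag{6}$$

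The successive servers form a finite Markov chain for which the law of $K$ is invariant. Between two receptions, the AoI takes each value from $S^-$ to $T+S_K-1$ once. The mean length of this cycle is $\mathbb ET$, and its mean number of visits to $n$ is the numerator in (2).

If the chain is irreducible on the support of $K$, send the first packet on any server in that support. Receptions with a fixed service time are regeneration points, and the renewal reward theorem gives (2) and (3). Otherwise, the support splits into closed irreducible classes, and these formulas hold in a class $\mathcal C$ for the pair conditioned on $K\in\mathcal C$. Starting in $\mathcal C$ with probability $\mathbb E[T\mathbf 1\{K\in\mathcal C\}]/\mathbb ET$ gives (2) and (3) for the original pair.

*Optimization.* If a policy has $C_A<\infty$, its averaged AoI distributions are tight because $f(n)\to\infty$. The necessity argument and Fatou's lemma give an admissible pair with neither cost larger. Hence $A^*$ is the value of (4).

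If this value is finite, take a pointwise convergent minimizing sequence. Since $G_j(a)/a\to\infty$, the tails $\sum_{a>n}a\,x_j(a)$ vanish uniformly along the sequence. All constraints pass to the limit, which is optimal by Fatou's lemma. Applying this to each subset of servers treats $A_r$. ∎

## Appendix B: Proof of Theorem 2

Set $\gamma=0.849$ and $\delta=1-\gamma=0.151$. The following lemma supplies a dual solution that works for every system.

**Lemma 1.** *There are a nondecreasing function $W\ge0$ on $[0,\infty)$ and a function $H\ge0$ on $(-\infty,1]$ with the following properties.*

*(a) For $y\ge0$ and $\theta\le1$,*
$$W(y)\le y^2-2(\theta-\delta)y+H(\theta).$$

*(b) Let $S\ge0$ be random, $c\ge0$ and $\theta\le1$. If $\mathbb E[((S-\theta)^+)^2]+2c\ge\theta^2$, then*
$$H(\theta)\le\mathbb EW(S)+2\gamma c.$$

*Proof.* Put
$$D=\gamma\delta,\qquad \mu(\theta)=\frac{D}{D+((\gamma-\theta)^+)^2},\qquad \omega=\frac{D}{(\gamma-2\delta)^2},\qquad y_0=\gamma+\frac{D}{\gamma-2\delta}.$$
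Then $0.42<\omega<0.43$, and $\mu_0:=\mu(2\delta)=\omega/(1+\omega)>1/4$. Define
$$W(y)=\begin{cases}\mu_0((y-2\delta)^+)^2,&y\le y_0,\\ D+(y-\gamma)^2,&y\ge y_0,\end{cases}\qquad H(\theta)=\begin{cases}((\theta-\delta)^+)^2,&\theta\le2\delta,\\ \min\{\gamma,\mu(\theta)\}\,\theta^2,&\theta>2\delta.\end{cases}$$
The two expressions for $W$ agree at $y_0$. We first prove
$$W(y)\ge\mu(\theta)((y-\theta)^+)^2\qquad(\theta\ge2\delta), \tag{7}$$
$$W(y)\le(y-q)^2+\omega((q-2\delta)^+)^2\qquad(q\le\gamma). \tag{8}$$

For (7), it suffices to treat $\theta\le\gamma$, since $\mu=1$ on $[\gamma,\infty)$. For $y\ge y_0$, it is the Cauchy–Schwarz inequality
$$(y-\theta)^2\le\big((y-\gamma)^2+D\big)\big(1+(\gamma-\theta)^2/D\big).$$
It extends from $y_0$ to $\theta<y<y_0$ because $(y-\theta)/(y-2\delta)$ is nondecreasing in $y$.

For (8), the function $W(y)-(y-q)^2$ is nonincreasing for $y\ge y_0$, so assume $y\le y_0$. Then use $(y-2\delta)^+\le|y-q|+(q-2\delta)^+$ together with $\mu_0(s+t)^2\le s^2+\omega t^2$.

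*Part (a).* For $\theta\le\delta$, use $W(y)\le y^2$, which is (8) with $q=0$. For $\theta>\delta$, inequality (8) with $q=\theta-\delta$ reduces the claim to
$$H(\theta)-(\theta-\delta)^2\ge\omega((\theta-3\delta)^+)^2. \tag{9}$$
Both sides vanish for $\delta<\theta\le2\delta$. For $\theta>2\delta$, we check both terms in the minimum defining $H$.

The function $\gamma\theta^2-(\theta-\delta)^2=\delta(\gamma-(1-\theta)^2)$ is concave. It is positive at $2\delta$ and equals $D=\omega(1-3\delta)^2$ at $1$. It therefore dominates the convex right side of (9) on $[2\delta,1]$.

The term $\mu(\theta)\theta^2$ matters only for $\theta\le\gamma$. Write $\theta=0.415+u$, with $-0.113\le u\le0.434$. Then
$$\mu(\theta)\theta^2-(\theta-\delta)^2=\frac{P}{D+(\gamma-\theta)^2},$$
where, with exact decimal coefficients,
$$\begin{aligned}P&=D\delta(2\theta-\delta)-(\gamma-\theta)^2(\theta-\delta)^2\\&=0.000016455495-0.000239742\,u+u^2(0.200252+0.34u-u^2).\end{aligned}$$
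The last bracket is concave and exceeds $0.149$ at both endpoints. Also, $0.000016-0.00024|u|+0.009u^2>0$, since its discriminant is negative. Hence $P\ge0.14u^2$, which proves (9) for $\theta\le3\delta$.

For $3\delta\le\theta\le\gamma$, the denominator is below $0.29$ and $u\ge\theta-3\delta$. Since $0.14/0.29>\omega$, inequality (9) holds there too.

*Part (b).* Let $v=\mathbb E[((S-\theta)^+)^2]$. The case $\theta\le\delta$ is trivial. For $\theta>2\delta$, (7) gives
$$\mathbb EW(S)+2\gamma c\ge\mu(\theta)v+2\gamma c\ge H(\theta).$$

For $\delta<\theta\le2\delta$, put $q=\theta-\delta\le\theta/2$ and $z=(\theta-\sqrt v)^+$. The hypothesis gives $2c\ge\theta z$, so $2\gamma c\ge qz$. By Minkowski's inequality,
$$\|(S-2\delta)^+\|_2\ge\sqrt v-(2\delta-\theta)\ge2q-z.$$
Now (7) at $2\delta$ and $\mu_0>1/4$ give $\mathbb EW(S)\ge((q-z/2)^+)^2\ge q^2-qz$. Adding $2\gamma c\ge qz$ proves (b). ∎

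We now prove the theorem. Servers with infinite second moment can be discarded, since by (5) and admissibility no pair of finite cost uses them.

*Step 1: a supporting line.* A finite mixture of single-server pairs can be reduced to two of them without increasing its AoI cost or violating the budget. Indeed, its weights obey only a normalization and a budget constraint. Hence $A_{\rm ts}$ is a convex function of the budget. It is also finite and nonincreasing on $(0,\infty)$.

Let $-\Lambda\le0$ be a subgradient at $b$. Every single-server pair then satisfies
$$C_A+\Lambda C_T\ge A_{\rm ts}+\Lambda b. \tag{10}$$
Put
$$\Gamma=A_{\rm ts}+\Lambda b-(2-\sqrt2),\qquad \theta_j=1-\frac{m_j-1}{\Gamma}.$$
Since $A_{\rm ts}\ge1$, we have $\Gamma>0$ and $\theta_j\le1$.

*Step 2: the constraint on each server.* Let $X=\max(S_j,\Gamma\theta_j)$, and let $T$ be its randomized rounding. The pair $(T,j)$ is admissible. By (1), (5) and (10),
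$$\mathbb EX^2+2(m_j-1)\mathbb EX+2\Lambda c_j\ge2\Gamma\,\mathbb EX.$$
Completing the square gives
$$\mathbb E\big[((S_j/\Gamma-\theta_j)^+)^2\big]+2\Lambda c_j/\Gamma^2\ge\theta_j^2.$$
By Lemma 1(b),
$$H(\theta_j)\le\mathbb EW(S_j/\Gamma)+2\gamma\Lambda c_j/\Gamma^2. \tag{11}$$

*Step 3: comparison with any policy.* Let $(T,K)$ be admissible, with $C_A<\infty$ and $C_T\le b$. Apply Lemma 1(a) with $y=T/\Gamma$ and $\theta=\theta_K$. Admissibility gives $\mathbb EW(T/\Gamma)\ge\mathbb EW(S_K/\Gamma)$, so (11) yields
$$\mathbb ET^2+2\,\mathbb E[T(m_K-1)]-2\gamma\Gamma\,\mathbb ET\ge-2\gamma\Lambda\,\mathbb Ec_K.$$
Divide by $2\,\mathbb ET$ and use (5):
$$C_A\ge\tfrac12+\gamma\Gamma-\gamma\Lambda b=\gamma A_{\rm ts}+\tfrac12-\gamma(2-\sqrt2)\ge\gamma A_{\rm ts}.$$
By Theorem 1, $A^*\ge\gamma A_{\rm ts}$.

*Step 4: time-sharing versus one server.* Let $(T,j)$ be a single-server pair with costs $C_A$ and $C_T$, and put $s=C_T/b$. If $s\le1$, then $C_A\ge A_1$.

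If $s>1$, let $T'$ be the randomized rounding of $sT$. The pair $(T',j)$ is admissible and has transmission cost $b$. Since $T$ is an integer, the conditional variance of $T'$ is at most $(s-1)T$. Thus
$$A_1\le\frac{s\,\mathbb ET^2}{2\,\mathbb ET}+\frac{s-1}{2s}+m_j-\frac12\le s\,C_A.$$
As $1/s\ge1-s/4$, both cases give
$$C_A\ge A_1\Big(1-\frac{C_T}{4b}\Big).$$
Averaging over a time-sharing policy yields $A_{\rm ts}\ge\frac34A_1$. Finally, $\frac34\gamma=0.63675$. ∎

## Appendix C: Proof of Theorem 3

### A. Reducing the Number of Servers

**Lemma 2.** *Partition the atoms of an admissible pair $(T,K)$ into $M$ cells, and let $I$ be the cell containing $(T,K)$. Suppose nonnegative functions $\alpha_i,\beta_i$ satisfy*
$$G_j(a)\le\alpha_i(j)+\beta_i(a)$$
*whenever the server $j$ and the AoI $a$ each occur in cell $i$, possibly in different atoms. Suppose also that $\mathbb E[\alpha_I(K)+\beta_I(T)]<\infty$. Then some admissible pair uses at most $M+1$ servers, has the same transmission cost, and has*
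$$C_A\le\frac{\mathbb E[\alpha_I(K)+\beta_I(T)]}{\mathbb ET}.$$

*Proof.* Use the coupling (6). Over weights $w_j\ge0$ on the servers in use, minimize
$$\mathbb E[w_K\alpha_I(K)+w_{K^-}\beta_I(T)]$$
subject to
$$\mathbb E[(w_K-w_{K^-})\mathbf 1\{I=i\}]=0\quad(1\le i\le M),\qquad \mathbb E[w_{K^-}T]=\mathbb ET,\qquad \mathbb E[w_Kc_K]=\mathbb Ec_K.$$
The first $M$ equations sum to an identity, so the constraints have rank at most $M+1$. The vector of ones is feasible and the objective is nonnegative. Hence there is a basic optimal solution $w$, which has at most $M+1$ nonzero entries.

Let $\bar w=\mathbb Ew_K=\mathbb Ew_{K^-}>0$. Reweight the law of $(I,T)$ by $w_{K^-}/\bar w$, and the law of $(I,K)$ by $w_K/\bar w$. The two new laws have the same $I$-marginal. Draw $I$ from this marginal, and then draw $T'$ and $K'$ independently from the respective conditional laws.

Under the first reweighting, $S^-$ has the law of $S_{K'}$, and $S^-\le T$ still holds. Thus $(T',K')$ is admissible. Moreover, $\mathbb ET'=\mathbb ET/\bar w$ and $\mathbb Ec_{K'}=\mathbb Ec_K/\bar w$, while $\mathbb EG_{K'}(T')$ is at most the optimal objective divided by $\bar w$. The claim follows from (3). ∎

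### B. The Upper Bound

Here $\lesssim$ hides constants that depend only on $d$. Let $(T,K)$ be optimal, and put $\sigma=\|T\|_{d+1}$. Since $G_j(a)\ge a^{d+1}/(d+1)$,
$$\sigma^{d+1}\le(d+1)\,\mathbb EG_K(T)<\infty,\qquad \|S_K\|_{d+1}\le\sigma. \tag{12}$$

For $r\in\{2,3\}$, apply Lemma 2 with one cell and $G_j(a)\le2^d(a^{d+1}+\mathbb ES_j^{d+1})$. By (12), $A_r\lesssim A^*$.

For $r\ge4$, put $n=\lfloor r/2\rfloor\ge2$. By Lemma 2 and (12), it suffices to find at most $2n-1$ cells, and bounds $\alpha_i+\beta_i$, for which
$$\mathbb E[\alpha_I(K)+\beta_I(T)-G_K(T)]\lesssim\sigma^{d+1}/n^2. \tag{13}$$
We call the quantity inside this expectation the *excess*.

*Step 1: monotonicity of the optimal pair.* For each server in use and real $u\ge0$, define
$$z_j(u)=\|u+S_j\|_d-u.$$
The inequalities of Jensen and Minkowski give $m_j\le z_j(u)\le\|S_j\|_d$. The derivative of $s(u)=\|u+S_j\|_d$ is $\mathbb E(u+S_j)^{d-1}/s^{d-1}$, which lies in $[(u/s)^{d-1},1]$. Therefore
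$$0\le-z_j'(u)\le1-(u/s)^d\le\frac{d\,z_j(u)}{u+z_j(u)}.$$
Since $(u+z)(\sigma+z)\ge z(\sigma+u)$, integration gives
$$\left|\log\frac{\sigma+z_j(u)}{\sigma+z_j(u')}\right|\le d\left|\log\frac{\sigma+u}{\sigma+u'}\right|. \tag{14}$$

Put $Z=z_K(T)$, so that $\|Z\|_{d+1}\le\sigma$. Take atoms $(a,j)$ and $(a',j')$ with $a<a'$. Moving equal small masses from them to $(a,j')$ and $(a',j)$ preserves both marginals, and hence admissibility and $C_T$. Optimality implies
$$\sum_{u=a}^{a'-1}\big[(u+z_{j'}(u))^d-(u+z_j(u))^d\big]\le0.$$
For some $u\in[a,a')$ we therefore have
$$z_{j'}(a')\le z_{j'}(u)\le z_j(u)\le z_j(a).$$
Thus $T$ and $Z$ are oppositely ordered.

It follows that, at every atom,
$$\min(T,Z)\le2\sigma. \tag{15}$$
Indeed, if one atom had both coordinates above $2\sigma$, every atom would have at least one. By Markov's inequality, that event has probability at most $2\cdot2^{-(d+1)}<1$.

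*Step 2: the cells.* Define
$$\iota(x)=\big\lceil n(1+x/\sigma)^{-1/(2d)}\big\rceil\in\{1,\dots,n\},$$
and group the atoms by their label $(\iota(T),\iota(Z))$. By the opposite ordering, distinct labels have distinct values of $\iota(T)-\iota(Z)$. There are thus at most $2n-1$ cells.

*Step 3: cells with both labels at least two.* Let $a_-$ and $a_+$ be the smallest and largest AoI in such a cell. Take
$$\alpha(j)=G_j(a_-),\qquad \beta(a)=\sum_{u=a_-}^{a-1}\max_{j'}\,(u+z_{j'}(u))^d,$$
where the maximum is over the servers occurring in the cell. These functions satisfy the bound required in Lemma 2.

Fix an atom $(a,j)$ in the cell, and put
$$z=z_j(a),\qquad Q=1+\frac{a+z}{\sigma},\qquad \eta=4d\min\{1,\sqrt Q/n\}.$$
On the set $\{\iota=i\}$ with $i\ge2$, the function $\log(\sigma+x)$ varies by at most $2d\log\frac{i}{i-1}\le4d/i$. Hence both $\log(\sigma+T)$ and $\log(\sigma+Z)$ vary by at most $\eta$ over the cell. By (14), every server $j'$ in the cell and every $u\in[a_-,a_+]$ satisfy
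$$\left|\log\frac{\sigma+z_{j'}(u)}{\sigma+z}\right|\le(d+1)\eta.$$
As $\eta\le4d$, we obtain
$$a_+-a_-\lesssim\eta(\sigma+a),\qquad |z_{j'}(u)-z|\lesssim\eta(\sigma+z),\qquad u+z_{j'}(u)\lesssim\sigma Q.$$

By the mean value theorem, the excess at $(a,j)$ is
$$\lesssim\eta^2(\sigma+a)(\sigma+z)(\sigma Q)^{d-1}\lesssim\frac{(\sigma+a+z)^{d+1}}{n^2}.$$
The last step uses $(\sigma+a)(\sigma+z)\le3\sigma^2Q$, which follows from (15). Since $\|\sigma+T+Z\|_{d+1}\le3\sigma$, these cells together contribute $\lesssim\sigma^{d+1}/n^2$ to (13).

*Step 4: the remaining cells.* The condition $\iota(x)=1$ means $x\ge(n^{2d}-1)\sigma\ge3\sigma$. By (15), the events $E_T=\{\iota(T)=1\}$ and $E_Z=\{\iota(Z)=1\}$ are disjoint. For either event $E$ and any random variable $Y\ge0$, the inequalities of Hölder and Markov give
$$\mathbb E[Y^d\mathbf 1_E]\le\|Y\|_{d+1}^d\Pr(E)^{1/(d+1)}\lesssim n^{-2d}\|Y\|_{d+1}^d. \tag{16}$$

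On $E_Z$, we have $T\le2\sigma$. Take $\alpha(j)=2\sigma\,\mathbb E(2\sigma+S_j)^d$ and $\beta=0$. By (12) and (16), the contribution to (13) is $\lesssim\sigma^{d+1}n^{-2d}$.

On $E_T$, we have $m_K\le Z\le2\sigma$. Let $F(a)=\sum_{u=0}^{a-1}u^d$. Then
$$0\le G_j(a)-F(a)\le d\,a\,\mathbb E[S_j(a+S_j)^{d-1}]\lesssim a^dm_j+a\,\mathbb ES_j^d.$$
Considering $S\ge n^2a$ and $S<n^2a$ separately shows that
$$aS^d\le n^{-2}S^{d+1}+n^{2d-2}a^dS.$$
For a constant $C$ depending only on $d$, we may therefore take
$$\alpha(j)=Cn^{-2}\,\mathbb ES_j^{d+1},\qquad \beta(a)=F(a)+Cn^{2d-2}\sigma a^d.$$
By (12) and (16), the contribution is again $\lesssim\sigma^{d+1}/n^2$. This proves (13) and part 1.

### C. The Lower Bound

Let $J=2r$ and $N=\lceil7d\rceil J$. Define $S_j$ as the following mixture:

- with probability $1/2$, it is uniform on $\{N+1,\dots,N+J\}$;
- with probability $j/(2J)$, it equals $N+1$;
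- with the remaining probability, it equals $N+J$.

The difference
$$B(a)=G_j(a)-G_{j+1}(a)=\frac1{2J}\sum_{u=0}^{a-1}\big[(u+N+J)^d-(u+N+1)^d\big]$$
does not depend on $j$, and its increments are at least $N^{d-1}/4$. Put $g=\frac78(2N)^d$ and
$$h_1=0,\qquad h_{j+1}=h_j+\frac{B(N+j)+B(N+j+1)}2,$$
$$\Phi_j(a)=G_j(a)-ga+h_j,\qquad V(N+i)=\Phi_i(N+i).$$

We have $\Phi_{j+1}(N+i)-\Phi_j(N+i)=h_{j+1}-h_j-B(N+i)$. This difference is at least $(j-i+\frac12)N^{d-1}/4$ for $j\ge i$, and at most that quantity for $j<i$. Also, $\Phi_j(a+1)-\Phi_j(a)\ge(2N)^d-g\ge N^d/4$ for $a>N$. Summing these differences gives, for $a\ge N+i$,
$$\Phi_j(a)-V(N+i)\ge\frac{N^{d-1}}8(i-j)^2+\frac{N^d}4(a-N-i). \tag{17}$$

Define the transmission costs by $c_j=h_j-\mathbb EV(S_j)$. They are positive. Indeed, (17) gives $c_j\ge\mathbb E[gS_j-G_j(S_j)]$, and for $a\le N+J$,
$$\frac{G_j(a)}a\le(N+J)^d\int_0^1(1+x)^d\,dx\le e^{1/7}N^d\,\frac{1+2^d}2\le\frac34e^{1/7}(2N)^d<g.$$

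For any admissible pair, (3), (6) and (17) give
$$\begin{aligned}(C_A+C_T-g)\,\mathbb ET&=\mathbb E[\Phi_K(T)-V(S^-)]\\&\ge\frac{N^{d-1}}8\,\mathbb E(S^--N-K)^2+\frac{N^d}4\,\mathbb E(T-S^-).\end{aligned} \tag{18}$$
Consider the zero-wait multi-threshold policy that uses server $i$ at AoI $N+i$. It has $\Phi_K(T)=V(S^-)$, so $C_A+C_T=g$. Let $b$ be its transmission cost. By (18), this policy is optimal and $A^*=g-b\le(2N)^d$.

Now take a pair that meets this budget with at most $r$ servers. Each value in $\{1,\dots,J\}$ is taken by $S^--N$ with probability at least $1/(2J)$. Hence $S^--N$ is the index of an unused server with probability at least $1/4$. Put $\bar t=\mathbb E(T-S^-)$, so that $\mathbb ET\le2N+\bar t$. By (18),
$$C_A-A^*\ge\frac{N^{d-1}/32+N^d\,\bar t/4}{2N+\bar t}\ge\frac{N^{d-2}}{64}.$$
Dividing by $A^*\le(2N)^d$ proves part 2 with $L_d=2^{-d-8}\lceil7d\rceil^{-2}$. ∎
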